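# A BOUNDARY PRICE METHOD FOR LINEAR NETWORK FLOW PROBLEMS USING $\tilde O(A+NA^{1/3})$ MESSAGES

Claude

*Autonomous unpublished manuscript*

We study the minimum-cost flow problem on a connected network with $N$ nodes, $A$ arcs and integer data. Every node is a processor with a distinct identifier, and messages suffer arbitrary finite delays. Bertsekas and Eckstein proved that $\varepsilon$-relaxation terminates under such delays. We give a deterministic algorithm that finds an exact optimal flow with $\tilde O(A+NA^{1/3})$ messages of $O(\log M)$ bits and polynomial local computation. Here $M$ bounds $N$ and the data, and $\tilde O$ hides powers of $\log M$. For $A\ge N^{3/2}$ the bound is $\tilde O(A)$, which we show is optimal up to these factors. For $A=O(N)$ it is $\tilde O(N^{4/3})$. The algorithm is a weighted path-following method whose iteration count depends on the number of nodes shared between regions of the network, and only polylogarithmically on the sizes of the regions.

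*Key words:* Network flows, asynchronous algorithms, message complexity, interior point methods, decomposition.

## 1. Introduction

When each node of a network knows only its own data, a flow algorithm must pay to move information. If delays are unbounded, elapsed time cannot be bounded, but the number of messages can. This paper is concerned with that number.

Bertsekas and Eckstein [3] proved two results about $\varepsilon$-relaxation for the minimum-cost flow problem. Its scaled sweep implementation takes $O(N^3\log NC)$ operations, where $C$ is the largest absolute arc cost (their Proposition 4). Its totally asynchronous implementation terminates, with no complexity estimate (their Proposition 5). Serial algorithms have since become much faster. Communication bounds have not kept pace, because those algorithms assume that any arc can be inspected at unit cost.

We give a deterministic asynchronous algorithm with the same output as $\varepsilon$-relaxation: an optimal integer flow and prices that certify it. On a connected network with integer data and distinct node identifiers, it sends
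$$\tilde O(A+NA^{1/3})$$
messages. As a worst-case bound in $N$ and $A$, for polynomially bounded data, this improves by a polynomial factor on every earlier bound known to us, at every density. The gain is in communication only. The algorithm uses more structure and more local computation than $\varepsilon$-relaxation, and we claim no improvement in serial time or in synchronous rounds.

Section 2 states the model and reviews earlier work. Section 3 defines the *boundary price method*, and Section 4 bounds its number of iterations. Section 5 implements it in an asynchronous network and proves the main result, Proposition 2. Section 6 proves a lower bound of $\Omega(A/\log N)$ messages, and Section 7 lists open questions.

## 2. History and overview

Consider a directed graph without loops, with at most one arc in each direction between two nodes, that is connected when directions are ignored. For a node vector $p$ and an arc $e=(i,j)$, write $(\nabla p)_e=p_i-p_j$. Thus $(\nabla^Tf)_i$ is the net flow out of $i$. The problem is
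$$\text{minimize } a^Tf\quad\text{subject to}\quad \nabla^Tf=b,\qquad 0\le f\le u,\tag{MCF}$$
where $a,b,u$ are integer and $\sum_i b_i=0$. Nonzero lower bounds can be removed locally. Let $M\ge10$ bound $N$ and the absolute values of the data, and put $L=\lceil\ln M\rceil$. The notation $\tilde O$ hides a fixed power of $L$.

Each node has a distinct identifier of $O(\log N)$ bits. It knows its supply and the data of its incident arcs, and must output its price and the flows on those arcs. Adjacent nodes can exchange messages of $O(L)$ bits, which arrive in order after arbitrary finite delays. There are no clocks: a node acts only when it starts and when a message arrives. Section 5 also treats the less reliable links allowed in [3].

### *$\varepsilon$-complementary slackness*

A flow $f$ and prices $p$ satisfy *$\varepsilon$-complementary slackness* ($\varepsilon$-CS) if, on every arc,
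$$f_e<u_e\Rightarrow(\nabla p)_e\le a_e+\varepsilon,\qquad f_e>0\Rightarrow(\nabla p)_e\ge a_e-\varepsilon.\tag{1}$$
A feasible flow satisfying (1) with $\varepsilon<1/N$ is optimal [3, Proposition 1]. This remains true with parallel arcs.

### *Serial and distributed algorithms*

For polynomially bounded data, (MCF) can be solved in serial time $A^{1+o(1)}$ [5]. Recent preprints give a near-linear bound [19] and a combinatorial bound that is almost linear on dense graphs [13]. A network can run any of these algorithms after collecting the instance at one node. Along a breadth-first tree this costs $O(AD)$ messages, where $D$ is the diameter, and so $O(NA)$ in the worst case.

The classical distributed algorithms have bounds such as $O(N^2\sqrt A)$ messages for maximum flow [16] and $O(N^3\log NC)$ for minimum-cost flow [11]. De Vos [18] solves (MCF) with polynomially bounded data in $N^{1/2+o(1)}(\sqrt N+D)$ synchronous rounds, using randomization. Each of that method's roughly $\sqrt N$ iterations communicates across every arc, which already accounts for $A\sqrt N$ messages. For maximum bipartite matching, Dufoulon et al. [8] give a randomized synchronous algorithm with $\tilde O(N^2)$ messages.

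When the arcs are split between two parties who communicate directly, randomized protocols solve (MCF) with $\tilde O(N^{3/2})$ bits [10, 4]. They follow an interior point path for $\tilde O(\sqrt N)$ iterations and exchange sparse approximations of the Newton systems. They are the closest antecedents of our method. In a network, however, each word must be paid for at every hop.

### *The boundary price approach*

We divide the arcs into pieces of radius $\tilde O(\ell)$ whose boundaries have total size $B=O(N/\ell)$. Each piece is collected at a leader, at a total cost of $\tilde O(A\ell)$ messages. The leaders then need to agree only on boundary prices. We show that $\tilde O(\sqrt B)$ price changes suffice, each costing $\tilde O(N)$ messages. Balancing $A\ell$ against $N\sqrt{N/\ell}$ gives the result.

Several ingredients are borrowed. Ball growing comes from [1], and simulation by cluster leaders appears in [8]. Nested elimination with approximate Schur complements is used in [7]. The rounding procedure is Cohen's [6]. The trigonometric barrier, and the idea of weighting it by a fixed point of leverage scores, are due to Lee and Sidford [15].

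Their weights have sum of order $N$. Ours are *differences* of two leverage scores and have sum of order $B$. Such differences occur in experimental design when only some parameters are of interest [14]. The main point of our analysis is that they control the boundary Newton system, even though the interior of a piece may change drastically in one iteration. An iteration count of $\tilde O(\sqrt B)$ is also suggested by the universal barrier [17]. That barrier, however, is not known to be computable in deterministic polynomial time, and its Hessian need not be a Laplacian.

### *Results used without proof*

Besides the optimality criterion above, we use three facts.

1. A connected asynchronous network with $n$ nodes, $m$ links and distinct identifiers can construct a rooted spanning tree deterministically with $O(m+n\log n)$ messages [9].
2. Given the Laplacian $H$ of a weighted graph on $n$ nodes and $0<\rho<1$, one can compute in deterministic polynomial time a Laplacian $\tilde H$ with $O(n/\rho^2)$ edges such that $(1-\rho)H\preceq\tilde H\preceq(1+\rho)H$ [2].
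3. A convex function with polynomial-time evaluable values and gradients can be minimized over a box by the ellipsoid method, in time polynomial in the dimension and in the bit lengths of the box, a gradient bound and the accuracy [12].

## 3. The boundary price method in detail

### *Preparing the problem*

Fix a rooted spanning tree, and then discard the arcs of zero capacity. Put the flow $u_e/2$ on every remaining arc, and route the resulting imbalances along the tree. Suppose this sends $d\ge0$ units from $i$ to $j$ on a tree edge. Then $2d$ is an integer. Add an *artificial* arc $(i,j)$ of capacity $2d+1$ and an artificial arc $(j,i)$ of capacity 1, each of cost $NM$. In the enlarged problem the flow $u/2$ is feasible.

If (MCF) is feasible, an optimal flow of the enlarged problem uses no artificial arc. Otherwise, subtract it from a feasible flow of (MCF) and decompose the difference into conformal simple cycles. Some cycle contains an artificial arc and traverses every such arc backwards. Its cost is at most $-NM+(N-1)M<0$, contradicting optimality. Solving the enlarged problem therefore either solves (MCF) or proves it infeasible.

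We work with the enlarged problem from now on. It has $O(A)$ arcs and at most $2N^2$ arcs, its data are bounded by $M^{O(1)}$, and $u_e\ge1$. Until the final rounding we measure flows from $u/2$, so that feasibility means
$$\nabla^Tf=0,\qquad |f_e|\le u_e/2.$$
The *surplus* of a flow is $g=-\nabla^Tf$.

### *Divisions*

A *division* is a partition of the arcs into connected *pieces*. A node is a *boundary node* if it is the root or belongs to two or more pieces. The other nodes are *interior*. The set $\partial X$ of boundary nodes of a piece $X$ is nonempty. A *port* is a pair $(X,i)$ with $i\in\partial X$.

In this section and the next we fix a division with $B$ ports, and put $W=B+2$.

### *Smoothed arcs*

Let $h_e=u_e/\pi$. Choose $\nu_0=M^{-O(1)}$ so that $\nu_0h_e|a_e|\le N^{-2}$ for all $e$, and put $\nu_1=\nu_0+4NW$. Given prices $p$, a parameter $\nu\in[\nu_0,2\nu_1]$ and arc weights $w_e>0$, define
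$$t_e=\nu(\nabla p)_e-(\nu-\nu_0)a_e,\qquad x_e=\frac{h_et_e}{w_e},\qquad f_e=h_e\arctan x_e.\tag{2}$$
This is a smooth version of the kilter diagram. Its slope is the *conductance*
$$c_e=\frac{\partial f_e}{\partial t_e}=\frac{h_e^2}{w_e(1+x_e^2)}.\tag{3}$$

We write $y$ for the vector of boundary prices. The interior prices are always chosen to make all interior surpluses zero. This determines them as smooth functions of $y,\nu,w,h$. Indeed, the conditions say that they minimize
$$\sum_{e\in X}\int_0^{t_e}h_e\arctan(h_er/w_e)\,dr.\tag{4}$$
As a function of the interior prices, (4) is coercive and has a positive definite Hessian, because $X$ is connected and $\partial X\ne\emptyset$.

### *Weights and equilibria*

Let $0<\eta\le1/2$; its value is fixed in Section 4. Put $\tilde c_e=c_e^{1-\eta}$. The *energy* of a node vector $\phi$ is $\sum_e\tilde c_e(\nabla\phi)_e^2$. We call $\phi$ *harmonic* if it has least energy among the vectors with the same boundary values.

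For a piece $X$, let $P$ be the orthogonal projection of $\mathbb R^X$ onto the space of vectors $(\sqrt{\tilde c_e}(\nabla\phi)_e)_{e\in X}$. Let $P_0$ project onto the subspace obtained by requiring $\phi=0$ on $\partial X$. Then $Q=P-P_0$ projects onto the vectors that come from harmonic $\phi$, and has rank $|\partial X|-1$. Define the *target weights*
$$w_e^*=Q_{ee}+N^{-2}.\tag{5}$$
They lie in $[N^{-2},2]$, and their sum over the whole network is at most $W$.

A piece is in *equilibrium* if $w=w^*$ on its arcs. This condition involves only the data of the piece, its boundary prices and $\nu$.

Let $\Sigma_X$ be the Schur complement onto $\partial X$ of the Laplacian of $X$ with conductances $\tilde c$. It is again a Laplacian. Put $\Sigma=\sum_X\Sigma_X$. For a boundary vector $z$, the quantity $\|z\|_\Sigma^2=z^T\Sigma z$ is the energy of the harmonic extension of $z$.

We regard $g$ as a boundary vector, and write $\Sigma^{-1}g$ for the solution of $\Sigma z=g$ that vanishes at the root. Infeasibility is measured by the dual norm
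$$G=\|g\|_*=(g^T\Sigma^{-1}g)^{1/2}.$$

### *Basic lemmas*

Suppose the variables depend smoothly on a parameter $\tau$, and let a dot denote differentiation. On each arc put
$$\zeta=\frac{\dot w}{2w},\quad \zeta^*=\frac{\dot w^*}{2w^*},\quad \delta=\frac{\dot c}{2c},\quad \xi=\frac{\dot x}{\sqrt{1+x^2}},\quad \sigma=\frac{x}{\sqrt{1+x^2}}.$$
For a positive arc vector $w$, write $\|r\|_w^2=\sum_ew_er_e^2$.

**Lemma 1.**

(a) *On every piece, $\|\zeta^*\|_{w^*}\le(1-\eta)\|\delta\|_{w^*}$.*

(b) *If $\phi$ is the harmonic extension of $z$, then $\tilde c_e(\nabla\phi)_e^2\le w_e^*\|z\|_\Sigma^2$ for every arc $e$.*

(c) *For fixed $z$, $\left|\frac{d}{d\tau}\|z\|_\Sigma^2\right|\le2\|\delta\|_{w^*}\|z\|_\Sigma^2$.*

**Proof.** (a) Let $\Delta=\operatorname{diag}((1-\eta)\delta)$. We can write $P=Y(Y^TY)^{-1}Y^T$ with $\dot Y=\Delta Y$, so
$$\dot P=(I-P)\Delta P+P\Delta(I-P).$$
The same formula holds for $P_0$. Subtracting and taking diagonal entries gives
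$$\dot Q_{ee}=2F_{ee},\qquad F=Q\Delta(I-P-P_0).$$
Since $F=QF$, the Cauchy–Schwarz inequality gives $F_{ee}^2\le Q_{ee}\sum_kF_{ke}^2$. The eigenvalues of $I-P-P_0$ lie in $\{-1,0,1\}$. Hence, in terms of the Frobenius norm,
$$\|\zeta^*\|_{w^*}^2=\sum_e\frac{F_{ee}^2}{w_e^*}\le\|F\|_{\rm Fr}^2\le\|Q\Delta\|_{\rm Fr}^2=(1-\eta)^2\sum_eQ_{ee}\delta_e^2.$$

(b) On each piece the vector $r=\sqrt{\tilde c}\,\nabla\phi$ satisfies $r=Qr$. Thus $r_e^2\le Q_{ee}\|r\|^2\le w_e^*\|z\|_\Sigma^2$.

(c) Because $\phi$ minimizes the energy, the derivative equals $2(1-\eta)\sum_e\delta_e\tilde c_e(\nabla\phi)_e^2$. Its absolute value is at most
$$2\|z\|_\Sigma\Big(\sum_e\delta_e^2\tilde c_e(\nabla\phi)_e^2\Big)^{1/2}.$$
Now apply (b). □

**Lemma 2.** *If $h$ is constant in $\tau$, then on every arc*
$$\dot f=\sqrt{cw}\,\xi,\qquad \sqrt c\,\dot t=\sqrt w\,(\xi+2\sigma\zeta),\qquad \delta=-\zeta-\sigma\xi,\tag{6}$$
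*and*
$$\dot f\,\dot t=w\left[(1-\sigma^2)\xi^2+\delta^2-\zeta^2\right].\tag{7}$$

**Proof.** Differentiating $f=h\arctan x$, $t=wx/h$ and (3) gives (6). The first two identities give $\dot f\dot t=w(\xi^2+2\sigma\xi\zeta)$, and the third turns this into (7). □

**Lemma 3.**

(a) *Fix $y,\nu,h$, and let $w^\circ$ be equilibrium weights for a piece. Define $\operatorname{dist}(w)=\|\frac12\ln(w/w^\circ)\|_{w^\circ}$. If $\operatorname{dist}(w)\le\eta/(20N)$, then the target weights at $w$ satisfy*
$$\operatorname{dist}(w^*)\le(1-\eta/2)\operatorname{dist}(w).$$

(b) *Let $y,\nu$ and $h>0$ vary smoothly with $\tau\in[0,1]$. Every equilibrium at $\tau=0$ extends to a unique smooth curve of equilibria on $[0,1]$.*

**Proof.** (a) Vary $w$ alone. Then $\sum_{e\in X}\dot f_e\dot t_e=\nu\,\dot p^T\nabla^T\dot f=0$, since $\dot p$ vanishes on the boundary and $\nabla^T\dot f$ vanishes in the interior. By (7),
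$$\|\delta\|_w\le\|\zeta\|_w.\tag{8}$$

Since $w_e^\circ\ge N^{-2}$, every weight vector within distance $\eta/(20N)$ defines a norm within a factor $e^{\eta/20}$ of $\|\cdot\|_{w^\circ}$. As long as both $w$ and $w^*$ lie in this ball, Lemma 1(a) and (8) give
$$\|\zeta^*\|_{w^\circ}\le(1-\eta)e^{\eta/5}\|\zeta\|_{w^\circ}\le(1-\eta/2)\|\zeta\|_{w^\circ}.$$
Integrate along the segment from $\ln w^\circ$ to $\ln w$. The inequality prevents $w^*$ from leaving the ball, and proves (a).

(b) By (a), the derivative of the map $\ln w\mapsto\ln w^*$ has norm less than 1 at every equilibrium. By the implicit function theorem, the set of equilibria $(\tau,w)$ is locally the graph of a smooth function of $\tau$. This set is compact, being closed in $[0,1]\times[N^{-2},2]^X$. The curve therefore continues uniquely to $\tau=1$. □

### *The iteration*

We start with $\nu=\nu_0$ and $y=0$. Then $p=0$, $t=0$, $f=0$ and $G=0$, whatever the weights.

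To select an initial equilibrium, let $w^1$ be the target weights for unit conductances. If $h_e$ were $\sqrt{w_e^1}$, then $w^1$ would be an equilibrium. Move $\ln h$ linearly from these values to the true ones, and apply Lemma 3(b).

The iteration uses the parameters
$$\theta=\kappa\eta^3,\qquad \alpha=\frac{\theta^3}{2\lceil\sqrt W\rceil},$$
where $\kappa>0$ is a sufficiently small absolute constant.

**Boundary iteration**

*Step 1* (Find a direction): Compute a boundary vector $v$, zero at the root, with
$$\|v-\theta\Sigma^{-1}g\|_\Sigma\le\theta^3.\tag{9}$$

*Step 2* (Change prices): In every piece, follow the equilibrium along
$$y(\tau)=y+\tau v/\nu,\qquad \nu(\tau)=(1+\alpha\tau)\nu,\qquad 0\le\tau\le1.\tag{10}$$

The method stops as soon as $\nu\ge\nu_1$. Only Step 1 requires communication between pieces.

## 4. Basic complexity analysis

### *The duality gap*

For a feasible flow $f'$, put
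$$\operatorname{gap}(f')=\sum_e\left(|t_e|u_e/2-t_ef'_e\right)=\sum_e|t_e|u_e/2+(\nu-\nu_0)a^Tf'.\tag{11}$$
The second equality uses $\nabla^Tf'=0$. Every term of the first sum is nonnegative.

**Lemma 4.** *Suppose all pieces are in equilibrium, $\tilde c\le2c$ and $G\le1/3$. Let $\phi$ be the harmonic extension of $\Sigma^{-1}g$, and put $\bar f=f+\tilde c\,\nabla\phi$. Then $\bar f$ is feasible and $\operatorname{gap}(\bar f)\le3W/2$. Moreover, for an absolute constant $k\ge1$ that does not depend on $\eta$,*
$$|t_e|\le M^k,\qquad M^{-k}\le c_e\le M^k,\qquad |\bar f_e|\le u_e/2-M^{-k}.\tag{12}$$

**Proof.** We have $\nabla^T\bar f=-g+g=0$. Lemma 1(b) and (3) give
$$|\bar f_e-f_e|\le\sqrt{2c_ew_e}\,G\le\frac{h_e}{2\sqrt{1+x_e^2}}.$$
On the other hand,
$$\frac{u_e}2-|f_e|=h_e\arcsin\frac1{\sqrt{1+x_e^2}}\ge\frac{h_e}{\sqrt{1+x_e^2}}.$$
So $\bar f$ is feasible, with slack at least $h_e/(2\sqrt{1+x_e^2})$ on arc $e$.

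Since $h_e|t_e|=w_e|x_e|$ and $|x|(\pi/2-\arctan|x|)\le1$, arc $e$ contributes at most $w_e+w_e/2$ to the gap. Thus $\operatorname{gap}(\bar f)\le3W/2$.

By (11), $\sum_e|t_e|u_e/2\le3W/2+2\nu_1|a^T\bar f|\le M^{O(1)}$. This bounds $|t_e|$. As $w_e\in[N^{-2},2]$, it also bounds $|x_e|$, and the rest of (12) follows. □

We now fix $\eta=1/(2kL)$. Then (12) implies
$$e^{-1/2}\le\tilde c_e/c_e\le e^{1/2}.\tag{13}$$
Call a state *regular* if all pieces are in equilibrium, (13) holds and $G\le\theta$. Initially $c_e=h_e^2/w_e$, so by taking $k$ large enough we may assume that the initial state is regular.

### *The price change lemma*

**Lemma 5.** *A boundary iteration takes a regular state to a regular state. Throughout the iteration, (12) holds and $\|\zeta\|_w\le1$.*

**Proof.** Write $|\cdot|$ and $|\cdot|_*$ for the norms $\|\cdot\|_\Sigma$ and $\|\cdot\|_*$ at $\tau=0$. Consider the largest initial subinterval of $[0,1]$ on which
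$$c/2\le\tilde c\le2c,\qquad |\cdot|/1.01\le\|\cdot\|_\Sigma\le1.01\,|\cdot|.\tag{14}$$
We first derive estimates on this interval, and then show that it is all of $[0,1]$.

*A lower bound on $\dot f^T\dot t$.* Define the speed $s\ge0$ by
$$s^2=\sum_ew_e(1-\sigma_e^2)\xi_e^2+\|\delta\|_w^2.$$
Along a curve of equilibria $\zeta=\zeta^*$, so Lemma 1(a) gives $\|\zeta\|_w\le(1-\eta)\|\delta\|_w\le s$. Summing (7), we obtain
$$\dot f^T\dot t\ge\eta s^2.\tag{15}$$
By (6), $\|\sigma\xi\|_w\le2\|\delta\|_w$, and therefore $\|\xi\|_w\le2s$. Using (6) again,
$$\|\dot f\|_{1/c}\le2s,\qquad \|\dot t\|_c\le4s.\tag{16}$$

*Passing to the boundary.* Put $q=\nu(\tau)\dot p$. Its boundary values are $(1+\alpha\tau)v$. From (2),
$$\dot t=\nabla q+d,\qquad d=\frac{\dot\nu}{\nu}(t-\nu_0a).$$
We have $\sqrt{c_e}\,|t_e|\le\sqrt{w_e}$ by (3), and $\sqrt{c_e}\,\nu_0|a_e|\le\sqrt{w_e}$ by the choice of $\nu_0$. Hence
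$$\|d\|_c\le2\alpha\sqrt W\le\theta^3.$$
The interior surpluses remain zero, so (15) and (16) yield
$$-(1+\alpha\tau)\,\dot g^Tv=\dot f^T\nabla q\ge\eta s^2-2s\theta^3.\tag{17}$$

Let $m=(1+\alpha\tau)\|v\|_\Sigma$. If $z$ has harmonic extension $\phi$, then $\dot g^Tz=-\dot f^T\nabla\phi$, so $\|\dot g\|_*\le\|\dot f\|_{1/\tilde c}$. Also $m\le\|\nabla q\|_{\tilde c}$, because harmonic extensions minimize energy. By (14) and (16),
$$\|\dot g\|_*\le3s,\qquad m\le6s+2\theta^3.\tag{18}$$

*The speed is small.* From (17) and (18), $\eta s^2\le3sm+2s\theta^3$. From (9), (14) and $G(0)\le\theta$, we have $m\le1.1\theta^2$. Thus
$$s\le4\theta^2/\eta.\tag{19}$$
By Lemma 1(c), the norm $\|\cdot\|_\Sigma$ and its dual change by a factor at most $\exp(4\theta^2/\eta)<1.01$. By (18),
$$|g(\tau)-g(0)|_*\le13\theta^2/\eta.\tag{20}$$
In particular $G(\tau)\le2\theta\le1/3$. Lemma 4 now gives (12) and (13). All the conditions in (14) therefore hold with room to spare, and the interval is $[0,1]$. By (19), $\|\zeta\|_w\le1$.

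*The surplus remains small.* We have $2s\theta^3\le\eta s^2/2+2\theta^6/\eta$, and (18) gives $m^2\le72s^2+8\theta^6$. The right side of (17) is therefore at least $\eta m^2/144-3\theta^6/\eta$.

Put $r=g(1)-g(0)$. Dividing (17) by $1+\alpha\tau$, using (14) and integrating, we get
$$r^Tv\le-\frac{\eta}{150}|v|^2+\frac{3\theta^6}{\eta}.$$
By (9), $|v|^2\ge\theta^2G(0)^2/2-\theta^6$. Expanding the square and using (9) and (20),
$$\begin{aligned}
|g(1)|_*^2&\le G(0)^2+\frac2\theta r^Tv+2\theta^2|r|_*+|r|_*^2\\
&\le\left(1-\frac{\eta\theta}{150}\right)G(0)^2+O(\theta^4/\eta^2).
\end{aligned}$$
Changing to the norm at $\tau=1$ multiplies this by at most $\exp(8\theta^2/\eta)$. Hence
$$G(1)^2\le\theta^2-\frac{\eta\theta^3}{150}+O(\theta^4/\eta^2).$$
The implied constant is absolute, so $G(1)\le\theta$ when $\kappa$ is small enough. □

### *Iteration count and local work*

**Proposition 1.** *The boundary price method stops in a regular state after $O(L^{10}\sqrt B)$ iterations. A processor that knows the parameters of the method, the arcs of a piece and its successive boundary prices can compute each equilibrium of that piece in deterministic time polynomial in $N$ and $L$. The accuracy can be any fixed power of $1/M$, and likewise for $\Sigma_X$ and the contribution of the piece to $g$.*

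**Proof.** Regularity follows from Lemma 5. The number of iterations is $O(\alpha^{-1}\ln(\nu_1/\nu_0))=O(L^{10}\sqrt B)$.

Along (10) we have $\|\zeta\|_w\le1$. Along the initial curve, $t=0$ and $\delta=\dot h/h-\zeta$. There Lemma 1(a) gives $\|\zeta\|_w\le\|\dot h/h\|_w/\eta=O(L\sqrt W/\eta)$.

Equilibrium weights lie in $[N^{-2},2]$. Either curve can therefore be cut into polynomially many equal parameter intervals, so that the weights at the start of an interval are within distance $\eta/(40N)$ of those at its end. On each interval, begin with the previous weights and repeat $w:=w^*$ at the new parameter value. By Lemma 3(a), $O(L/\eta)$ repetitions give the required accuracy. Since the map contracts, evaluation errors are amplified by at most $2/\eta$ and do not accumulate from one interval to the next.

It remains to evaluate $w^*$. On the initial curve the prices are zero. Along (10), inequality (8) shows that the conductances at the weights encountered are within a constant factor of their equilibrium values. Hence all $|t_e|$ are at most $M^{O(1)}$. The same is true of the prices, since the root has price zero.

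The minimizer of (4) thus lies in a box of size $M^{O(1)}$. On this box the eigenvalues of its Hessian lie between $M^{-O(1)}$ and $M^{O(1)}$. The ellipsoid method finds the minimizer to the required accuracy. The remaining quantities are obtained from elementary functions and from linear systems with condition number $M^{O(1)}$. □

## 5. Asynchronous implementation

### *A hierarchy of divisions*

Each piece will have a *leader*, which is one of its nodes. A *route* is a walk whose nodes know how to forward messages along it in either direction.

**Lemma 6.** *With $\tilde O(A+N^{4/3})$ messages, the network can deterministically construct divisions $\mathcal D_0,\ldots,\mathcal D_J$, with $2^J=\Theta(N)$, having the following properties.*

(a) *Each division refines the next, $\mathcal D_0$ consists of single arcs, and $\mathcal D_J$ has one piece.*

(b) *For $j\ge1$, $\mathcal D_j$ has $O(N/2^j)$ ports.*

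(c) *For $j\ge1$, the leader of a piece of $\mathcal D_j$ knows its boundary nodes and the leaders of its subpieces in $\mathcal D_{j-1}$. It is joined to each of them by a route of length $\tilde O(2^j)$.*

**Proof.** Let $R=2^\lambda$ be the least power of two with $R^3\ge N$. We use three stages, numbered $i=0,1,2$. Stage $i$ starts from $\mathcal D_{i\lambda}$ and builds $\mathcal D_{i\lambda+\lambda},\ldots,\mathcal D_{i\lambda+1}$, in that order.

Call the pieces of $\mathcal D_{i\lambda}$ *atoms* and its boundary nodes *junctions*. There are $n=O(N/R^i)$ junctions. Form the connected bipartite graph $H$ on atoms and junctions whose edges are the ports. Each atom is represented by its leader, so a message on an edge of $H$ costs $\tilde O(R^i)$ actual messages. The graph $H$ has $O(A)$ edges if $i=0$, and $O(N/R^i)$ otherwise.

Initially all atoms form one group, for which we construct a spanning tree of $H$. For $r=R,R/2,\ldots,2$ in turn, we split every group as follows.

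A token tours the tree of the group. Whenever it reaches a junction that meets an unassigned atom of the group, it starts a ball $Z_0$ consisting of that junction. The ball $Z_{l+1}$ consists of the junctions of the unassigned atoms of the group that meet $Z_l$. Growth stops at the first $l$ with
$$|Z_{l+1}|\le(1+1/r)|Z_l|,$$
so $l=O(r\log N)$. The unassigned atoms meeting $Z_l$ are assigned to a new group, led by the starting junction. The token then moves on.

The groups formed for the value $r$ are the pieces of $\mathcal D_j$, where $2^j=rR^i$. Their breadth-first trees in $H$ supply the routes in (c).

*Counting ports.* A new group has junction set $Z_{l+1}$. Afterwards no junction of $Z_l$ meets an unassigned atom of the old group. The sets $Z_l$ arising within an old group are therefore disjoint. So splitting multiplies the sum of the junction counts of the groups by at most $1+1/r$.

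After the value $r$ has been processed, this sum is at most $ne^{2/r}\le n(1+4/r)$. A junction in $d\ge2$ groups gives $d\le2(d-1)$ ports, and every new boundary node is a junction. Including the root, there are at most $8n/r+1$ ports. This proves (b).

*Counting messages.* For each $r$, each edge of $H$ is probed $O(1)$ times. Each layer of a ball is started by a broadcast and counted by a convergecast. These use only the junctions of the ball and the atoms through which new junctions were discovered, which form a tree of size $O(|Z_{l+1}|)$. The total is $O(|E(H)|+nr\log N)$ messages in $H$, or $\tilde O(A+NR)$ actual messages. Reporting boundary nodes and subpieces to the leaders costs another $\tilde O(A+N)$ per level.

After three stages there are $O(1)$ ports and hence $O(1)$ pieces. Add a last division with one piece, led by the root, with routes along the original spanning tree. □

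### *Computing the direction*

**Lemma 7.** *Fix $j\ge1$. Suppose that the leader of each $X\in\mathcal D_j$ knows $\Sigma_X$ and its contribution to $g$, for a regular state, to a sufficiently high fixed power of $1/M$. With $\tilde O(N)$ messages and polynomial computation, the leaders can compute a common approximation to $\Sigma^{-1}g$, accurate to any fixed power of $1/M$. Each leader learns the entries on its own boundary.*

**Proof.** Arrange the pieces of $\mathcal D_j,\ldots,\mathcal D_J$ in a tree by inclusion. For a leaf $X$, put $H_X=\Sigma_X$. For any other piece, let $H_X$ be the Schur complement onto $\partial X$ of $\sum_Y\tilde H_Y$, where $Y$ ranges over its children. Every leader except the top one sends its parent a sparsifier $\tilde H_X$ of $H_X$ with $\rho=1/(10J)$. This takes $\tilde O(|\partial X|)$ words.

Given a right-hand side held in parts by the leaves, perform forward elimination up the tree and back substitution down it, with value zero at the root node. Each leader exchanges $O(|\partial X|)$ words with its parent. This solves the system with matrix
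$$\Sigma'=\Sigma+\sum_X(\tilde H_X-H_X),$$
where the sum is over all pieces below the top.

To compare $\Sigma'$ with $\Sigma$, add the corrections from the bottom upwards. Just before the correction for $X$ is added, the matrix of its subtree has Schur complement $H_X$, and hence dominates $H_X$. The correction changes that matrix by a factor within $1\pm\rho$. Therefore $0.9\Sigma\preceq\Sigma'\preceq1.11\Sigma$.

It follows that the refinement $z:=z+(\Sigma')^{-1}(g-\Sigma z)$ reduces the error in $\|\cdot\|_\Sigma$ by a factor of at least 8. Each leaf computes its own part of the residual, and $O(L)$ refinements suffice. The nonzero eigenvalues of all the matrices lie between $M^{-O(1)}$ and $M^{O(1)}$, so $O(L)$ bits per word suffice. Each entry of a correction is computed by one leader and copied downwards, so the leaders agree exactly on shared entries.

Between levels $i$ and $i+1$, a total of $\tilde O(N/2^i)$ words travel along routes of length $\tilde O(2^i)$. Summing over the levels gives $\tilde O(N)$ messages. □

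### *Recovering an integer flow*

We now measure flows from zero again. The next lemma is Cohen's rounding procedure [6], with directions chosen according to cost.

**Lemma 8.** *Suppose a feasible flow consists of multiples of $2^{-K}$, where $K=O(L)$, and both ends of each arc know its value. With $\tilde O(A)$ messages, the network can deterministically find a feasible integer flow of no greater cost.*

**Proof.** If $K\ge1$, call an arc *odd* when its flow is an odd multiple of $2^{-K}$. Supplies are integer, so each node meets an even number of odd arcs. Each node pairs them arbitrarily, which partitions the odd arcs into closed trails.

Treat each trail as a ring, with one virtual processor for each pair. Elect a leader on the ring and compute the cost of traversing it. Send $2^{-K}$ units around it in a direction of nonpositive cost. The bounds are integer, so the flow remains feasible, and it now consists of multiples of $2^{-K+1}$.

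This phase uses $O(A\log N)$ messages, and its completion is detected on the spanning tree. Repeat it until the flow is integer. □

### *The main result*

**Proposition 2.** *Let the network be connected, with integer data and distinct node identifiers as in Section 2. There is a deterministic asynchronous algorithm that either reports correctly that* (MCF) *is infeasible, or finds an optimal integer flow and prices satisfying $\varepsilon$-CS with $\varepsilon<1/N$. For every pattern of finite delays, it terminates after*
$$(A+NA^{1/3})(\log M)^{O(1)}$$
*messages of $O(\log M)$ bits. Its total computation is polynomial in $N$ and $\log M$.*

**Proof.** Construct a spanning tree, and use it to compute $N,A,M$ and the artificial arcs. Then construct the hierarchy of Lemma 6. Since $A\ge N-1$, these steps are within the stated bound.

Choose a level $j\ge1$ with $\ell=2^j=\Theta(1+N/A^{2/3})$. The division $\mathcal D_j$ has $B=O(N/\ell)=O(A^{2/3})$ ports. Count them on the spanning tree and announce $B$. Send the data of each arc up the hierarchy to the leader of its piece in $\mathcal D_j$, recording the route for the reply. This costs
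$$\tilde O(A\ell)=\tilde O(A+NA^{1/3})$$
messages.

Run the boundary price method on $\mathcal D_j$. Step 2 is local, by Proposition 1. Step 1 uses Lemma 7. The leaders round the price increments $v/\nu$ by a common rule to $O(L)$ binary places, which is fine enough to preserve (9). The boundary prices are thus stored exactly and consistently. All iterations together cost
$$\tilde O(N\sqrt B)=\tilde O(NA^{1/3})$$
messages.

At the final state, one more application of Lemma 7 lets the leaders approximate the flow $\bar f$ of Lemma 4. They add $u/2$, round to multiples of $2^{-K}$ for a sufficiently large $K=O(L)$, and return the values to the ends of the arcs. The small remaining surpluses are also multiples of $2^{-K}$. Cancel them exactly along the spanning tree, using artificial arcs. By (12), the accuracy can be chosen so that the resulting flow is feasible and has gap at most $2W$.

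Apply Lemma 8. By (11), it does not increase the gap. If $t_e>0$ and the integer flow on $e$ is below its upper bound, then $e$ contributes at least $t_e$ to the gap, so $t_e\le2W$. Similarly, $t_e\ge-2W$ whenever the flow is above its lower bound. By (2), the prices $\nu p/(\nu-\nu_0)$ satisfy (1) with
$$\varepsilon=\frac{2W}{\nu-\nu_0}\le\frac1{2N}.$$
The leaders send these prices to the nodes, with errors below $1/(8N)$. Each boundary node keeps one of the values it receives. Then (1) still holds with $\varepsilon<1/N$, and the flow is optimal for the enlarged problem. A final pass over the tree determines whether an artificial arc carries flow.

Every phase is driven by a token, a broadcast, a convergecast or the algorithm of [9]. Neither correctness nor the message bound depends on the delays. □

The assignment problem is a special case. Maximum flow reduces to $O(L)$ feasibility problems by binary search on the flow value. Both therefore have the same message bound.

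### *Unreliable links*

Assumptions 1 and 2 of [3, Section 7] require only that nodes act and hear from their neighbors infinitely often, and that old information eventually disappears. Our algorithm can use such links by the usual acknowledgment device. On each link, a node repeatedly transmits its current numbered message and the number of the last message it accepted. It advances to its next message when the current one is acknowledged.

The two assumptions ensure that every message is eventually accepted, once and in order. The algorithm therefore terminates. Proposition 2 then bounds the number of distinct transmissions, since no bound on repetitions is possible in that model.

## 6. A lower bound

**Proposition 3.** *Let $N\ge16$ and $2N\le A\le N(N-1)$. There is a network with $N$ nodes and $A$ arcs on which every deterministic algorithm in the model of Section 2 sends $\Omega(A/\log N)$ messages for some instance with data bounded by $N$. This holds even if all nodes know the topology.*

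**Proof.** Take a hub, and divide the other nodes as evenly as possible into a left and a right set. Join the hub to every left node, and every right node to the hub, by arcs of capacity $N$. Add unit-capacity arcs from left to right until there are $A$ arcs or all such pairs are used. This gives $\Omega(A)$ unit arcs. Any further arcs needed have capacity zero.

All supplies are zero. Give the arc from the hub to each left node cost $+1$ or $-1$, independently and uniformly. All other costs are zero. In the unique optimal flow, a unit arc carries flow exactly when the hub arc into its tail has cost $-1$.

Consider a right node with $d\ge1$ incoming unit arcs. Its input does not depend on the signs, but its output is uniform over $2^d$ possibilities. That output is determined by the sequence of messages it receives. Each message, together with its sender, has $N^{O(1)}$ possible values. Counting short sequences shows that, with probability at least $1/2$, the node receives $\Omega(d/\log N)$ messages.

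Summing over the right nodes gives an expected total of $\Omega(A/\log N)$. Some choice of signs attains this total. □

## 7. Conclusions

For polynomially bounded integer data and $A\ge N^{3/2}$, Propositions 2 and 3 determine the deterministic asynchronous message complexity of minimum-cost flow up to polylogarithmic factors. For sparser networks a gap of at most $N^{1/3}$ remains, apart from such factors. A difficult case for our method consists of two large regions joined by $N^{2/3}$ paths of length $N^{1/3}$. Moving one region to the other and iterating on the boundary then both cost about $N^{4/3}$ messages.

The method gives up some attractive features of $\varepsilon$-relaxation. Its leaders store whole pieces and wait for one another, and its bound depends on the bit length of the capacities. The logarithmic factors are large, and we have not tested it in practice. It remains open whether $\tilde O(A)$ messages suffice at every density, and whether the present message bound can be combined with near-linear total computation.
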